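# One Inequality for the Optimality Gap of Warm-Started Hyperparameter Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract** Ram (2022) bounds the optimality gap of warm-started few-shot hyperparameter optimization (HPO) in two main theorems, one for pruned search spaces and one for transferred surrogates. Each has its own decomposition of the gap, and both rest on a lemma about distribution shift. We show that one argument suffices, because a best source hyperparameter is itself the minimizer of a surrogate. Both theorems follow, with their original constants, by substitution into a single inequality that we prove from the definitions in a few lines. The proof works for the usual 1-Wasserstein distance, and it implies the bounds for the larger quantity used in the original proof. One example attains both bounds.

## 1 Introduction

Evaluating a hyperparameter (HP) configuration means training a model, so a new tuning problem often allows only a handful of evaluations. These are too few to learn the shape of the loss, and the search has to borrow from problems that were tuned earlier.

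One way to borrow is to confine the search to a region around the earlier optima. Another is to combine the earlier surrogate loss functions and try the HPs that the combination favors. Ram (2022) gives a guarantee for each, in his Theorems 4.1 and 5.1. Both compare tasks through the joint distribution of a label and its prediction.

**Motivation and contributions.** The original analysis consists of three calculations: a distribution-shift estimate with four nested expectations (equations 35–41 there), a four-term decomposition for pruning (53–55), and a three-term decomposition followed by an expansion of the weighted sum for surrogates (80–86). We ask how much of this is needed.

- We derive both theorems from one inequality (Lemma 3.1). Pruning needs no decomposition of its own, and the nested expectations and the expansion disappear. The complete proof is Appendix A, which uses no outside result.
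- We show that the pruning bound is also a literal instance of the surrogate bound, constants included, and that both are attained. These two complements are not needed for the proof.

**Outline.** §2 credits the ingredients, and §3 gives the setting and the inequality. We apply it to pruning in §4 and to surrogates in §5. §6 states the limits of the simplification, and §7 concludes.

## 2 Related Work

The schemes covered by the two theorems include the reduced search spaces of Perrone et al. (2019) and the weighted surrogates of Wistuba et al. (2018). The setting and both bounds are due to Ram (2022), whose proof is the closest earlier work and the only proof of the pair that we know. For federated HPO, Zhou et al. (2022) obtain a bound of the same form as the surrogate theorem. They take Lipschitz dependence of the loss on the data distribution as an assumption, whereas here the corresponding estimate has to be proved.

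Our two ingredients are classical. First, minimizing a uniform approximation of a function costs at most twice the approximation error. This is the Vapnik–Chervonenkis argument for empirical risk minimization (Devroye et al., 1996, Lemma 8.2; Shalev-Shwartz and Ben-David, 2014, Lemma 4.2), and it also appears in Ram's surrogate proof. Second, any coupling controls the difference between two expectations of a Lipschitz function. This is the easy direction of Kantorovich–Rubinstein duality (Villani, 2003). Controlling an optimization problem through a probability metric is likewise standard in stochastic programming (Rachev and Römisch, 2002).

Proposition 5.1 perturbs a function so that approximate minimizers become exact. That idea is familiar from variational principles such as Ekeland's (1974), although a truncation is enough here. Our contribution is the reduction of pruning to surrogate transfer and the resulting single proof.

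## 3 Preliminaries

We write $[T]=\{1,\dots,T\}$. The HP space $\Theta$ is a subset of a normed space. We use suprema so that no maximum has to be attained, and we set $0\cdot\infty=0$.

**HPO task description.** A task is a distribution $D$ of examples $(x,y)$. Training with HP $\theta$ on a sample $S\sim D^n$ produces a model $f_{\theta,S}$. Let $P_\theta(D)$ be the law of $Z=(y,f_{\theta,S}(x))$, where $(x,y)\sim D$ is independent of $S$. For all tasks, these pairs lie in a common subset of a normed space, on which the pointwise loss $\ell\ge 0$ is $\beta$-Lipschitz. The loss of $\theta$ is the real number

$$L(\theta,D)=\mathbb E_{S}\,\mathbb E_{(x,y)}\,\ell(y,f_{\theta,S}(x))=\mathbb E_{Z\sim P_\theta(D)}\,\ell(Z).$$

**Source tasks.** Source task $t\in[T]$ has distribution $D_t$ and loss $L_t=L(\cdot,D_t)$. It supplies a minimizer $\phi_t$ of $L_t$ and a surrogate $s_t:\Theta\to\mathbb R$.

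**Target task.** The target has distribution $D$, loss $L=L(\cdot,D)$ and minimizer $\theta^\star$. The few-shot search returns $\hat\theta$. The optimality gap of an HP is

$$\operatorname{gap}(\theta)=L(\theta)-L(\theta^\star).$$

For pruning, we use the same smoothness hypothesis as Ram.

*Assumption* 3.1. For all $\theta,\theta'\in\Theta$, we have $|L(\theta)-L(\theta')|\le\gamma\|\theta-\theta'\|$.

**Distance between tasks.** A coupling of $P$ and $Q$ is a random pair $(Z,Z')$ with $Z\sim P$ and $Z'\sim Q$. The 1-Wasserstein distance $W_1(P,Q)$ is the infimum of $\mathbb E\|Z-Z'\|$ over all couplings. We abbreviate

$$d_t(\theta)=W_1\big(P_\theta(D),P_\theta(D_t)\big).$$

*Remark.* Definition B.2 of Ram (2022) takes a supremum over couplings, and the proof there passes through the independent coupling. That route cannot reach the usual $W_1$. If $P=Q$ is uniform on two points at distance one, the independent coupling costs $1/2$, while $W_1(P,Q)=0$. The supremum is always at least $W_1$, so our bounds imply the original ones under either definition.

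**The transfer inequality.** By *weights* we mean functions $\alpha_t:\Theta\to[0,1]$ with $\sum_{t\in[T]}\alpha_t(\theta)=1$ for every $\theta$. The following is proved in Appendix A.1.

**Lemma 3.1.** *For any weights $\alpha_t$ and any functions $g_t:\Theta\to\mathbb R$, put*

$$g=\sum_{t\in[T]}\alpha_t g_t,\qquad B=\sup_{\theta\in\Theta}\sum_{t\in[T]}\alpha_t(\theta)\Big(\beta\, d_t(\theta)+|L_t(\theta)-g_t(\theta)|\Big).$$

*Then every $\phi\in\Theta$ satisfies*

$$\operatorname{gap}(\phi)\le g(\phi)-g(\theta^\star)+2B.\tag{1}$$

*Remark.* The search does not have to know the functions $g_t$. We may therefore choose a true source loss as a surrogate, even for a scheme that never builds one.

## 4 Pruned Search Spaces

A pruning scheme confines the search to a set $\bar\Theta\subset\Theta$. Let $r_t=\sup_{\theta\in\bar\Theta}\|\theta-\phi_t\|$.

**Theorem 4.1** (Ram, 2022, Theorem 4.1). *Under Assumption 3.1, every $\hat\theta\in\bar\Theta$ satisfies*

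$$\operatorname{gap}(\hat\theta)\le\min_{t\in[T]}\Big(\gamma\, r_t+2\beta\sup_{\theta\in\Theta}d_t(\theta)\Big).\tag{2}$$

The proof puts all the weight in Lemma 3.1 on one exact source loss (Appendix A.2). The original statement minimizes only over those $t$ with $\phi_t\in\bar\Theta$, so it follows from (2).

*Remark.* If $\phi_t$ is only $\Delta_t$-optimal for $L_t$, the term $g(\phi_t)-g(\theta^\star)$ in the proof is at most $\Delta_t$. This adds $\Delta_t$ inside the minimum, as footnote 1 of Ram (2022) anticipates.

## 5 Surrogate Functions

Now the search is guided by $s=\sum_t\alpha_ts_t$, with arbitrary weights that may depend on $\theta$. All we need from the search is that

$$\text{some }\phi\in\Theta\text{ satisfies}\quad s(\phi)\le s(\theta^\star)\quad\text{and}\quad L(\hat\theta)\le L(\phi).\tag{3}$$

The original proof uses $s(\hat\theta)\le s(\theta^\star)$, which is the case $\phi=\hat\theta$. Condition (3) also holds when a $k$-shot search tries the $k$ HPs with the lowest surrogate values and returns the one with the lowest target loss. In that case, take $\phi$ to be a tried HP that minimizes $s$.

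**Theorem 5.1** (Ram, 2022, Theorem 5.1). *If the output $\hat\theta$ of the search satisfies (3), then*

$$\operatorname{gap}(\hat\theta)\le 2\sup_{\theta\in\Theta}\sum_{t\in[T]}\alpha_t(\theta)\Big(\beta\, d_t(\theta)+|L_t(\theta)-s_t(\theta)|\Big).\tag{4}$$

The proof takes $g_t=s_t$ in Lemma 3.1 (Appendix A.3).

The radius term in (2) appears to have no counterpart in (4). When the source loss is Lipschitz, as it is in Ram's setting, this term is also a surrogate error.

**Proposition 5.1.** *Suppose that $L_t$ is $\gamma$-Lipschitz and $r_t<\infty$, and choose the surrogate*

$$s_t(\theta)=\max\{L_t(\theta),\,L_t(\phi_t)+\gamma r_t\}-\tfrac12\gamma r_t.\tag{5}$$

*Then every point of $\bar\Theta$ minimizes $s_t$, and $|L_t-s_t|\le\frac12\gamma r_t$ on $\Theta$. Hence Theorem 5.1, with all the weight on $t$, bounds the gap of every $\hat\theta\in\bar\Theta$ by the $t$-th term of (2).*

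This route needs no smoothness of the target loss. It also lets a single example show that none of the constants can be lowered.

**Proposition 5.2.** *For all $\beta,\gamma,r,w>0$, there is an instance with one source task, $r_1=r$ and $\sup_\theta d_1(\theta)=w$ in which some admissible output gives equality in both (2) and (4), with the surrogate (5).*

Both propositions are proved in Appendix B.

## 6 Limitations and Broader Impact Statement

**Limitations.** The original proofs are elementary, so the gain is modest in absolute length, and Lemma 3.1 combines known ideas. The textbook coupling estimate alone would shorten Ram's distribution-shift lemma, but it would leave two separate analyses of the gap. Our further saving is to remove one of them. We do not revisit the corollaries for particular schemes. Like the original results, ours concern population losses. Proposition 5.2 uses the worst output that the theorems allow and is not a lower bound for every search algorithm.

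**Broader impact.** This note changes the analysis of existing methods and proposes no new system. We foresee no direct societal effect.

## 7 Conclusion and Future Work

Both optimality gap theorems follow from one comparison between the target loss and a weighted surrogate. Pruning corresponds to a surrogate built from a single source. A natural next step is to let $B$ include the error of estimating losses from finite samples, since one such estimate would serve both families of schemes.

## A Proofs of the main results

### A.1 Proof of Lemma 3.1

Fix $\theta$ and $t$. For any coupling $(Z,Z')$ of $P_\theta(D)$ and $P_\theta(D_t)$,

$$|L(\theta)-L_t(\theta)|=\big|\mathbb E[\ell(Z)-\ell(Z')]\big|\le\beta\,\mathbb E\|Z-Z'\|.$$

Taking the infimum over couplings and using the triangle inequality, we find that $g_t(\theta)$ lies within $\beta d_t(\theta)+|L_t(\theta)-g_t(\theta)|$ of $L(\theta)$. Averaging with the weights $\alpha_t(\theta)$ gives $|L(\theta)-g(\theta)|\le B$ for every $\theta$. In particular, $L(\phi)\le g(\phi)+B$ and $L(\theta^\star)\ge g(\theta^\star)-B$. Subtracting gives (1). $\square$

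### A.2 Proof of Theorem 4.1

For any $t$, take $\alpha_t\equiv1$ and $g_t=L_t$ in Lemma 3.1. Then $\phi_t$ minimizes $g=L_t$, so $\operatorname{gap}(\phi_t)\le 2\beta\sup_\theta d_t(\theta)$. By Assumption 3.1, moving from $\phi_t$ to $\hat\theta$ adds at most $\gamma r_t$. $\square$

### A.3 Proof of Theorem 5.1

Take $g_t=s_t$ in Lemma 3.1 and $\phi$ as in (3). Then $\operatorname{gap}(\hat\theta)\le\operatorname{gap}(\phi)\le2B$, which is (4). $\square$

## B Technical details for §5

### B.1 Proof of Proposition 5.1

On $\bar\Theta$ we have $L_t\le L_t(\phi_t)+\gamma r_t$. There the maximum in (5) equals its constant second argument, which is its least possible value. On all of $\Theta$ we have $L_t\ge L_t(\phi_t)$, so the maximum exceeds $L_t$ by an amount in $[0,\gamma r_t]$. Hence $|L_t-s_t|\le\frac12\gamma r_t$.

With $\alpha_t\equiv1$, every $\hat\theta\in\bar\Theta$ satisfies (3) with $\phi=\hat\theta$, and the right side of (4) is at most $2\beta\sup_\theta d_t(\theta)+\gamma r_t$. $\square$

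### B.2 Proof of Proposition 5.2

Put $c=\beta w$, $\Theta=[-2c/\gamma,\,r]$ and $\bar\Theta=[0,r]$. Let $\ell(y,y')=\beta|y-y'|$, which is $\beta$-Lipschitz for the 1-norm on $\mathbb R^2$. Let $D$ and $D_1$ be the point masses at $(x,y)=(0,0)$ and $(1,0)$, respectively. Define nonnegative predictions by

$$\beta f_{\theta,S}(0)=2c+\gamma\theta,\qquad \beta f_{\theta,S}(1)=c+\gamma\max\{\theta,0\}.$$

Both $P_\theta(D)$ and $P_\theta(D_1)$ are point masses, and

$$L(\theta)=2c+\gamma\theta,\qquad L_1(\theta)=c+\gamma\max\{\theta,0\},\qquad \beta d_1(\theta)=\big|c+\gamma\min\{\theta,0\}\big|.$$

Thus both losses are $\gamma$-Lipschitz, $\sup_\theta d_1(\theta)=w$, and $\theta^\star=-2c/\gamma$. Choose the source minimizer $\phi_1=0$, so that $r_1=r$, and the output $\hat\theta=r$. Then $\operatorname{gap}(\hat\theta)=\gamma r+2\beta w$, which is equality in (2).

By Proposition 5.1, the same $\hat\theta$ satisfies (3) for the surrogate (5), and the right side of (4) is at most $\gamma r+2\beta w$. By Theorem 5.1 it is also at least $\operatorname{gap}(\hat\theta)$, so equality holds in (4). $\square$
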